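# Positive Definite Kernels with Discrete Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational kernel applies a freely chosen real function $\psi$ to the output of a weighted transducer. We ask whether this freedom can turn positivity on small samples into positivity on all samples, and show that for kernels with finitely many values it can. For every finite set $V\subset\mathbb R$ there are constants $r$ and $\alpha_0$ with the following property. If a symmetric $V$-valued kernel $K$ has a positive semidefinite matrix on every $r$ points, then $\exp(\alpha K)$ and $\max(K,0)^\alpha$ are *positive definite and symmetric* (PDS) for every real $\alpha\ge\alpha_0$, whatever the size of the domain. In particular, the Gaussian kernel of a bounded integer distance is PDS either for no value of its parameter or for all large values. We also construct a function on $\mathbb Z$ that maps every integer-valued PDS kernel to a PDS kernel but is not given by a power series with non-negative coefficients. Thus Schoenberg's theorem fails over the integers, which answers a question recorded by Khare. It fails on every closed discrete set with at least three positive elements.

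## 1 Motivation

Many similarity measures between sequences take discrete values. The $n$-gram and mismatch kernels count occurrences, edit-distances count operations, and a transducer over a finite semiring has finitely many possible outputs. Cortes, Haffner, and Mohri [5] treat all of these as *rational kernels* $\psi([\![T]\!](x,y))$, where $T$ is a weighted transducer. Their definition allows any function $\psi$. Their constructions of PDS kernels use semiring morphisms, possibly followed by power series with non-negative coefficients.

A small sample can refute a positivity condition: five strings show in [5] that the edit-distance is not negative definite. Positivity on all small samples does not establish the condition. This suggests a question that does not seem to have been considered. *If a kernel is positive on all small samples, can it be made PDS by an injective change of $\psi$ alone?*

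The classical theory gives little reason to expect this. By the theorem of Schoenberg and Rudin [15, 16], even preserving positive definiteness on an interval $(-a,a)$ forces $\psi$ to be a power series with non-negative coefficients. FitzGerald and Horn [9] showed that a non-integer power $\alpha>0$ fails on some non-negative matrix of any order greater than $\alpha+2$. Damase and Pascoe [6] recently obtained Schoenberg's conclusion for functions on $\mathbb Z$, assuming that they preserve partially specified integer matrices that have a positive semidefinite real completion. Khare [12, after Theorem 6.7] asks whether ordinary integer matrices suffice.

We answer the first question positively for every finite set of values, with a sample size and a function $\psi$ that depend only on that set (Theorem 2). We then use this result to answer Khare's question negatively (Theorem 3).

Both results come from a structure theorem (Theorem 1), which has several antecedents. Hoffman [11] proved that finitely many forbidden induced subgraphs suffice to bound the least eigenvalue of a graph. This is essentially the case of Theorem 2 with a constant diagonal and off-diagonal values $0$ and $1$. Chevalier and Hrushovski [4] use weak limits to decompose Hilbert spaces generated by vectors with finitely many inner products, in a model-theoretic setting. Our limit points and sparse basis are finite analogues of their weak closure and asymptotically free sets. Subtracting the mean of a group of vectors to lower their norms is also used in work on idempotent Schur multipliers [1, 10], which expresses integer matrices as signed sums of block matrices. The works [1, 4, 10] start from a Hilbert space representation of the whole kernel, whereas we have to produce one. Finally, Blekherman et al. [3] bound the Frobenius distance from locally positive real matrices to the positive semidefinite cone.

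## 2 Preliminaries

This section fixes the notation. A *kernel* on a set $X$ is a symmetric function $K:X\times X\to\mathbb R$. It is *PDS* if every matrix $(K(x_i,x_j))_{i,j\le n}$ is positive semidefinite. Sums and pointwise products of PDS kernels are PDS [2].

A kernel on strings is *rational* if $K(x,y)=\psi([\![T]\!](x,y))$ for some transducer $T$ over a semiring $\mathbb K$ and some $\psi:\mathbb K\to\mathbb R$ [5]. In that case $f\circ K$ is rational, with the same transducer, for every function $f$. Our results hold on arbitrary sets $X$.

Throughout, $V$ is a non-empty finite subset of $\mathbb R$, and $\mathbf 1_s$ is the indicator function of $s\in V$. Let $K$ be a $V$-valued kernel on a finite set $X$, and let $(e_x)$ be the standard basis of $\mathbb R^X$. For $f:V\to\mathbb R$ and $u,v\in\mathbb R^X$, put

$$\langle u,v\rangle_f=\sum_{x,y\in X}u(x)\,v(y)\,f(K(x,y)).$$

We say that $u$ and $v$ *interact* if $\langle u,v\rangle_f\ne0$ for some $f$, or equivalently for some $f=\mathbf 1_s$.

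**Lemma 1.** *There is a function $\Phi:V\to\mathbb R$, depending only on $V$, with the following property. If $K$ is PDS on the union of the supports of $u$ and $v$, then $\langle u,u\rangle_\Phi\ge0$ and*

$$\langle u,v\rangle_{\mathbf 1_s}^2\le\langle u,u\rangle_\Phi\,\langle v,v\rangle_\Phi\qquad\text{for all }s\in V.$$

*Proof.* By interpolation, $\mathbf 1_s(t)=\sum_{0\le n<|V|}a_{s,n}t^n$ on $V$. Let $A=\max|a_{s,n}|$ and $\Phi(t)=A\sum_{0\le n<|V|}t^n$. On the union of the supports, the monomial $t^n$ defines a positive semidefinite form, with seminorm $\|\cdot\|_n$. Hence $|\langle u,v\rangle_{\mathbf 1_s}|\le A\sum_n\|u\|_n\|v\|_n$. The claim follows by the Cauchy–Schwarz inequality. □

We use Ramsey's theorem in its finite form: for given $c$ and $N$, every sufficiently large complete graph whose edges carry $c$ colors contains a monochromatic clique of size $N$.

## 3 Locally Positive Kernels - Definition

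**Definition 1.** *A kernel $K$ is* $r$-positive *if $(K(x_i,x_j))_{i,j\le r}$ is positive semidefinite for all points $x_1,\dots,x_r$, distinct or not. The* height *of a point $x$ is $h(x)=K(x,x)$. Two points $x,y$ are* twins *if $h(x)=h(y)=K(x,y)$. A kernel is* reduced *if no two distinct points are twins.*

If $K$ is $3$-positive, any three points can be represented by Euclidean vectors. This gives the following facts.

- Heights are non-negative, and $K(x,y)^2\le h(x)h(y)$.
- Twins satisfy $K(x,\cdot)=K(y,\cdot)$. Identifying twins therefore gives a reduced kernel and does not affect whether $f\circ K$ is PDS.
- If $K(x,y)=\sqrt{h(x)h(y)}>0$, then

$$K(x,\cdot)=\sqrt{h(x)/h(y)}\;K(y,\cdot).\tag{1}$$

The next two examples show that a change of $\psi$ is needed, and that the sample size must depend on $V$.

**Example 1.** Let $A$ be the adjacency matrix of a finite $5$-regular bipartite graph of girth greater than $r$. Such graphs are obtained as bipartite double covers of those of [8]. A forest of maximum degree at most $5$ has spectral radius at most $4$, so $4I+A$ is $r$-positive. It has the eigenvalue $-1$. Thus for $V=\{0,1,4\}$, no value of $r$ makes every $r$-positive kernel PDS.

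**Example 2.** Let $A$ be the adjacency matrix of a star with center $c$ and $n$ leaves, together with $n$ isolated vertices. For an integer $k\ge2$, the kernel $K=kI+A$ is $(k^2+1)$-positive. Let $u$ be the average of the $e_x$ over the leaves minus their average over the isolated vertices. Then

$$\langle u,u\rangle_\psi=2(\psi(k)-\psi(0))/n,\qquad \langle u,e_c\rangle_\psi=\psi(1)-\psi(0).$$

So $\psi\circ K$ can be PDS for all $n$ only if $\psi(1)=\psi(0)$.

## 4 Theoretical Results on Kernels with Discrete Values

We first enlarge the domain of a locally positive kernel. On the larger domain we find one basis in which all the forms $\langle\cdot,\cdot\rangle_f$ are sparse. Positive definiteness then follows from diagonal dominance.

### 4.1 Adjoining Limit Points

A sequence $(x_1,\dots,x_N)$ of points is *regular* if the numbers $K(x_i,x_i)$ are all equal and the numbers $K(x_i,x_j)$, $i\ne j$, are all equal. We identify each point with the corresponding constant sequence.

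**Lemma 2.** *For every $V$ and $r\ge3$ there is an integer $N=N(V,r)\ge4$ with the following property. Every $V$-valued $rN$-positive kernel $K$ extends to a $V$-valued $r$-positive kernel on the set of regular sequences of length $N$. Moreover, for any two such sequences $\sigma=(x_i)$ and $\tau=(y_j)$:*

1. *if $K(x_i,y_j)=s$ for all but at most $N$ pairs $(i,j)$, then $K(\sigma,\tau)=s$;*
2. *if $K(x_i,y_j)=s$ for all $i<j$ and $K(x_i,y_j)=s'$ for all $i>j$, then $s=s'$.*

*Proof.* Let $M=\max_{s\in V}|s|$. Choose $\varepsilon>0$ such that:

- distinct elements of $V$ differ by more than $2\varepsilon$;
- every symmetric $r\times r$ matrix over $V$ that is entrywise within $\varepsilon$ of a positive semidefinite matrix is positive semidefinite.

This is possible because there are finitely many such matrices and the positive semidefinite cone is closed. Choose $N\ge4$ with $3M/\sqrt N\le\varepsilon$.

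Represent the $2N$ terms of $\sigma$ and $\tau$ by Euclidean vectors, with means $\bar x$ and $\bar y$. The Gram matrix of the vectors $x_i-\bar x$ is $(K(x_1,x_1)-K(x_1,x_2))(I-J/N)$, where $J$ is the all-ones matrix. Its operator norm is at most $2M$. Hence

$$\sum_{i=1}^N\big((x_i-\bar x)\cdot w\big)^2\le2M^2\qquad\text{whenever }\|w\|^2\le M,\tag{2}$$

and the same holds for $\tau$.

Taking $w=\bar y$ gives an index $i$ with $|(x_i-\bar x)\cdot\bar y|\le M\sqrt{2/N}$. Applying (2) to $\tau$ with $w=x_i$ gives an index $j$ with $|x_i\cdot(y_j-\bar y)|\le M\sqrt{2/N}$. Therefore the number

$$\bar K(\sigma,\tau):=\frac1{N^2}\sum_{a,b}K(x_a,y_b)=\bar x\cdot\bar y$$

is within $\varepsilon$ of $K(x_i,y_j)\in V$. Define $K(\sigma,\tau)$ as the unique element of $V$ within $\varepsilon$ of $\bar K(\sigma,\tau)$. This is symmetric and extends $K$.

Any $r$ sequences involve at most $rN$ points, so their matrix under $\bar K$ is positive semidefinite. By the choice of $\varepsilon$, so is their matrix under $K$.

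Under the hypothesis of (1), $|\bar K(\sigma,\tau)-s|\le2M/N\le\varepsilon$, which proves the first claim. For the second, apply inequality (2) with $w=y_j$ and $j=\lceil N/2\rceil$. At least $N/4$ indices $i$ lie on each side of $j$, so $(N/8)(s-s')^2\le2M^2$. Thus $|s-s'|\le4M/\sqrt N\le2\varepsilon$, and $s=s'$. □

By the first claim, $\sigma$ has height $K(x_1,x_2)$. This is at most $h(x_1)$, and is strictly smaller unless $x_1$ and $x_2$ are twins.

### 4.2 A Sparse Triangular Basis

**Theorem 1.** *For every $V$ and $r\ge3$ there are integers $R\ge r$ and $D$ with the following property. Every reduced $V$-valued $R$-positive kernel on a finite set $X$ extends to a reduced $V$-valued $r$-positive kernel on a finite set $Y\supseteq X$, with vectors $\xi_y\in\mathbb Z^Y$ such that for each $y\in Y$:*

1. *$\xi_y-e_y$ is supported on points of height less than $h(y)$;*
2. *$\|\xi_y\|_1\le D$;*
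3. *$y$ has at most $D$ neighbors, where $y'$ is a* neighbor *of $y$ if $y'=y$ or $\xi_{y'}$ interacts with $\xi_y$.*

*Proof.* Let $\Phi$ be as in Lemma 1, and let $B\ge1$ be an integer bounding $|\Phi|$. Put

$$\theta=\frac1{2B},\qquad m=2B^2+1,\qquad \ell=m|V|.$$

Call $u$ and $v$ *correlated* if $\langle u,v\rangle_\Phi\ge\theta$. Set $r_\ell=\max(r,m2^m+1)$. For $n=\ell,\dots,1$, set $N_n=N(V,r_n)$ and $r_{n-1}=r_nN_n$. Let $R=r_0$.

The construction has one stage for each $k\in V$, in decreasing order, and each stage has $m$ rounds. After the $n$th round overall, the kernel is reduced, $V$-valued and $r_n$-positive, and its domain is finite. Stage $k$ adds only points of height less than $k$. Every point of the final set $Y$ is therefore present when the stage for its height begins.

*The invariant.* At the start of stage $k$, declare every point $y$ of height $k$ *active* and set $\xi_y=e_y$. After $\nu$ rounds of this stage, every active point will satisfy

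$$\xi_y=\sum_{p=1}^{2^\nu}\omega_p\,e_{y^p},\qquad\langle\xi_y,\xi_y\rangle_\Phi\le B-\nu\theta.\tag{3}$$

Here the signs $\omega_p=\pm1$ do not depend on $y$, and $\omega_1=1$ and $y^1=y$. The other points $y^p$ have height less than $k$ and need not be distinct.

*One round.* Suppose that this is round $n$ overall, and write $N=N_n$. A *group* is a sequence $y_1,\dots,y_N$ of distinct active points such that:

- the vectors $\xi_{y_i}$ are pairwise correlated;
- for all $p,q$, the value $K(y_i^p,y_j^q)$ depends on $(i,j)$ only through whether $i<j$, $i=j$ or $i>j$.

Choose a maximal family of disjoint groups. The active points outside these groups *retire*, and their vectors are never changed again.

Order the points that retire in this round, and color each pair by the matrix of $K$ on its $2^{\nu+1}$ listed points. The number of colors is bounded in terms of $V$. A monochromatic set of $N$ points with pairwise correlated vectors would be a further group. By Ramsey's theorem, there is thus a constant $Q=Q(V,r)$ such that

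$$\text{no $Q$ points retiring in the same round have pairwise correlated vectors.}\tag{4}$$

For each chosen group and each $p$, the sequence $\sigma^p=(y_1^p,\dots,y_N^p)$ is regular. Adjoin these sequences, for all chosen groups at once, using Lemma 2. They all have height less than $k$. For $p>1$ this holds because their terms do. For $p=1$ it holds because $y_1$ and $y_2$ are not twins.

Fix a group. By the second claim of Lemma 2, $K(y_i^p,y_j^q)$ has a single value $s_{pq}$ for all $i\ne j$. By the first claim,

$$K(y_i^p,\sigma^q)=K(\sigma^p,\sigma^q)=s_{pq}.$$

Let $\zeta=\sum_p\omega_pe_{\sigma^p}$. Then, for every $i$,

$$\langle\xi_{y_i},\zeta\rangle_\Phi=\langle\zeta,\zeta\rangle_\Phi=\langle\xi_{y_1},\xi_{y_2}\rangle_\Phi\ge\theta.$$

Replacing $\xi_{y_i}$ by $\xi_{y_i}-\zeta$ therefore lowers $\langle\xi_{y_i},\xi_{y_i}\rangle_\Phi$ by at least $\theta$. This gives (3) for $\nu+1$. End the round by identifying twins. This merges no two old points and changes no height or value of a form.

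A point still active after $m$ rounds would have $\langle\xi_y,\xi_y\rangle_\Phi\le B-m\theta<0$. This contradicts Lemma 1, since the support of $\xi_y$ has at most $2^m\le r_\ell$ points. So every point retires. Its final vector satisfies property 1, together with $\|\xi_y\|_1\le2^m$ and $\langle\xi_y,\xi_y\rangle_\Phi\le B$.

*Sparsity.* Fix $w\in Y$. If $\xi_y$ interacts with $e_w$, then $\langle\xi_y,e_w\rangle_{\mathbf 1_s}$ is a non-zero integer for some $s$. Classify these points $y$ by a choice of $s$, the sign of that integer, and the round in which $y$ retired. There are at most $2|V|\ell$ classes.

Suppose that one class contains $m$ points with pairwise uncorrelated vectors, and let $z$ be the sum of these vectors. The supports of $z$ and $e_w$ contain at most $m2^m+1\le r_\ell$ points. Lemma 1 gives

$$m^2\le\langle z,e_w\rangle_{\mathbf 1_s}^2\le(mB+m^2\theta)B=mB^2+m^2/2.$$

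This means $m\le2B^2$, which is false.

Together with (4) and Ramsey's theorem, this bounds the size of each class by a constant $Q'=Q'(V,r)$. A vector that interacts with $\xi_y$ interacts with $e_w$ for some $w$ in the support of $\xi_y$. The theorem follows with $D=1+2^{m+1}|V|\ell Q'$. □

By property 1, the vectors $\xi_y$ form a basis of $\mathbb R^Y$. By property 3 and the Cauchy–Schwarz inequality, any $a,b\in\mathbb R^Y$ satisfy

$$\sum_{(y,y')\text{ neighbors}}|a_y|\,|b_{y'}|\le D\,\|a\|_2\,\|b\|_2.\tag{5}$$

### 4.3 From Local Positivity to PDS Kernels

**Definition 2.** *A function $\psi:V\to\mathbb R$ is* $\delta$-steep *if it is non-negative on $V\cap[0,\infty)$ and*

$$|\psi(c)|\le\delta\sqrt{\psi(a)\psi(b)}$$

*for all $a,b,c\in V$, not all equal, such that $a,b\ge0$ and $c^2\le ab$.*

Every such triple has $c<(a+b)/2$. Hence, for any $\delta>0$, the function $s\mapsto e^{ts}$ is $\delta$-steep for all large $t$.

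**Lemma 3.** *In the setting of Theorem 1, let $\psi$ be $\delta$-steep with $\delta=1/(2D^3)$. Then every $u=\sum_yc_y\xi_y$ satisfies*

$$\langle u,u\rangle_\psi\ge\frac12\sum_yc_y^2\,\psi(h(y)).$$

*Proof.* Let $w$ and $w'$ lie in the supports of $\xi_y$ and $\xi_{y'}$. Then $K(w,w')^2\le h(w)h(w')\le h(y)h(y')$. Suppose that $K(w,w')=h(y)=h(y')$. Then $w$ and $w'$ also have this height, so $w=y$ and $w'=y'$ by property 1. These points are twins, so $y=y'$.

Steepness therefore bounds every term of $\langle\xi_y,\xi_{y'}\rangle_\psi$ except the term $w=w'=y=y'$. Thus

$$\langle\xi_y,\xi_{y'}\rangle_\psi=\mathbf 1_{y=y'}\,\psi(h(y))+E_{yy'},\qquad|E_{yy'}|\le\delta D^2\sqrt{\psi(h(y))\,\psi(h(y'))}.\tag{6}$$

Also $E_{yy'}=0$ unless $y$ and $y'$ are neighbors. By (5), the total contribution of $E$ to $\langle u,u\rangle_\psi$ is at most $\delta D^3\sum_yc_y^2\psi(h(y))$ in absolute value. □

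**Theorem 2.** *For every finite $V\subset\mathbb R$ there are $r\ge3$, $\delta>0$ and $\alpha_0>0$ such that the following hold for every $V$-valued $r$-positive kernel $K$ on any set.*

1. Steep functions: *$\psi\circ K$ is PDS for every $\delta$-steep $\psi$. In particular, $\exp(\alpha K)$ is PDS for every $\alpha\ge\alpha_0$.*
2. Real powers: *$\max(K,0)^\alpha$ is PDS for every real $\alpha\ge\alpha_0$.*

*Proof.* Apply Theorem 1 to $V$ and the order $3$, obtaining $R$ and $D$. Take $r=R$ and $\delta=1/(2D^3)$. We may assume that the domain of $K$ is finite and that $K$ is reduced, and it suffices to prove positivity on the extension $Y$. The first statement then follows from Lemma 3, for $\alpha_0$ large enough.

The function $\psi(s)=\max(s,0)^\alpha$ need not be steep, because $V$ may contain distinct numbers with $c^2=ab$. We handle this by removing proportional rows. Choose $\rho\in(0,1)$ such that $c\le\rho\sqrt{ab}$ for all $a,b,c\in V$ with $a,b>0$ and $c<\sqrt{ab}$. Increase $\alpha_0$ so that $\rho^{\alpha_0}\le\delta$.

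Call $y\in Y$ *minimal* if $h(y)>0$ and there is no $y'$ with $0<h(y')<h(y)$ and $K(y,y')=\sqrt{h(y)h(y')}$. Let $Z$ be the null space of the matrix $\psi\circ K$ on $Y$. If $h(y)=0$, then $e_y\in Z$. If $h(y)>0$ and $y$ is not minimal, then equation (1) gives a point $y'$ of smaller height with

$$e_y-\big(h(y)/h(y')\big)^{\alpha/2}e_{y'}\in Z.$$

By induction on the height, $\mathbb R^Y$ is spanned by $Z$ and the vectors $\xi_y$ with $y$ minimal. It therefore suffices to prove positivity on the span of the latter vectors.

Let $y,y'$ be minimal, and let $w,w'$ lie in the supports of $\xi_y,\xi_{y'}$. Then $K(w,w')\le\sqrt{h(y)h(y')}$. Equality forces $w=y$ and $w'=y'$. Minimality then gives $h(y)=h(y')$, so $y$ and $y'$ are twins and $y=y'$. In every other case,

$$0\le\psi(K(w,w'))\le\rho^\alpha\sqrt{\psi(h(y))\,\psi(h(y'))}.$$

So (6) holds for minimal points, and (5) concludes the proof as in Lemma 3. □

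Since $s\mapsto e^{\alpha s}$ is injective, this answers the question of Section 1. The second statement shows that the critical exponent of FitzGerald and Horn, which grows linearly with the order of the matrices, stays bounded once the set of entries is fixed and finite.

### 4.4 Closure Properties Beyond Power Series

We now construct a single function for an infinite discrete set of values, one value at a time. The induction needs local positivity even when the input kernel is PDS, because the extension in Theorem 1 is only known to be locally positive.

**Definition 3.** *A function $\psi:V\to\mathbb R$ is* robust *if there are $r\ge3$ and $\eta>0$ such that $\phi\circ K$ is PDS for every $V$-valued $r$-positive kernel $K$ and every $\phi$ with $\max_V|\phi-\psi|\le\eta$.*

Take $\delta$ from Theorem 2. A $(\delta/2)$-steep function that is positive on $V\cap[0,\infty)$ is robust, since all nearby functions are $\delta$-steep. In particular, $e^{ts}$ is robust for large $t$.

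**Proposition 1.** *Let $\psi$ be robust on $V$, let $k>\max_{s\in V}|s|$, and give $\psi(-k)$ any value. Then $\psi$ is robust on $V'=V\cup\{-k,k\}$ for every sufficiently large value of $\psi(k)$.*

*Proof.* Let $\psi$ be robust on $V$ with parameters $r$ and $2\eta$, where $\eta\le1$. Apply Theorem 1 to $V'$ and $r$, obtaining $R$ and $D$. Choose $t>0$ such that $g(s)=e^{ts}$ is $1/(2D^3)$-steep on $V'$. Put

$$\gamma=\tfrac12\eta e^{-tk},\qquad C=D^3\Big(1+\max_{s\in V'\setminus\{k\}}|\psi(s)|\Big).$$

None of these constants depends on $\psi(k)$. Assume that $\psi(k)\ge1+C+C^2/\gamma$.

Let $|\phi-\psi|\le\eta$ on $V'$, and let $K$ be $V'$-valued and $R$-positive. We may assume that its domain is finite and that it is reduced. Take $Y$ and $(\xi_y)$ from Theorem 1. Write an arbitrary vector as $u=u_0+u_1$, where

$$u_0=\sum_{h(y)<k}c_y\xi_y,\qquad u_1=\sum_{h(y)=k}c_y\xi_y.$$

Let $n_0$ and $n_1$ be the Euclidean norms of the two families of coefficients.

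The vector $u_0$ is supported on the points of height less than $k$. On those points, $K$ is $V$-valued and $r$-positive. The function $\phi-\eta e^{-tk}g$ is within $2\eta$ of $\psi$ on $V$. Robustness and Lemma 3 therefore give

$$\langle u_0,u_0\rangle_\phi\ge\eta e^{-tk}\langle u_0,u_0\rangle_g\ge\gamma n_0^2.$$

Since $K$ is reduced, it takes the value $k$ only at the pairs $(y,y)$ with $h(y)=k$. At such points $u(y)=c_y$. Let $\phi_0$ vanish at $k$ and agree with $\phi$ elsewhere. Then

$$\langle u,u\rangle_\phi=\phi(k)n_1^2+\langle u,u\rangle_{\phi_0},\qquad\langle u_0,u_0\rangle_{\phi_0}=\langle u_0,u_0\rangle_\phi.$$

Property 2 and (5) give $|\langle u_i,u_j\rangle_{\phi_0}|\le Cn_in_j$. Hence

$$\langle u,u\rangle_\phi\ge\gamma n_0^2-2Cn_0n_1+(\phi(k)-C)n_1^2\ge\gamma\,(n_0-Cn_1/\gamma)^2\ge0.\qquad\square$$

**Theorem 3.** *Let $S\subset\mathbb R$ have finitely many elements in each bounded interval and at least three positive elements, for example $S=\mathbb N$ or $S=\mathbb Z$. There is a strictly increasing function $\psi:S\to(0,\infty)$ such that:*

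1. *for every $k$ there is $r(k)$ such that $\psi\circ K$ is PDS for every $S$-valued $r(k)$-positive kernel $K$ whose heights are at most $k$;*
2. *$\psi\circ K$ is PDS for every $S$-valued PDS kernel $K$;*
3. *$\psi$ is neither the restriction to $S$ of a power series with non-negative coefficients nor a pointwise limit of such restrictions.*

*Proof.* Fix $0<s_1<s_2<s_3$ in $S$. Statement 3 will be witnessed at these three points, so we may replace $S$ by $S\cup(-S)\cup\{0\}$. Let $V=S\cap[-s_3,s_3]$, and take $\alpha_0$ from Theorem 2. Choose an integer $j\ge\alpha_0$ and put $\alpha=j+\frac12$.

Choose $\lambda_1,\lambda_2,\lambda_3$, not all zero, such that $G(\beta)=\sum_i\lambda_is_i^\beta$ vanishes at $j$ and $j+1$. By Rolle's theorem, a non-trivial combination of three distinct exponentials has at most two real zeros, counted with multiplicity. So $G$ changes sign exactly at $j$ and $j+1$. After a change of sign if necessary, $G(\alpha)<0$ and $G(n)\ge0$ for every integer $n$. Consequently,

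$$\lambda_1F(s_1)+\lambda_2F(s_2)+\lambda_3F(s_3)\ge0\tag{7}$$

for every power series $F$ with non-negative coefficients that converges at $s_3$, and for every pointwise limit of such series.

Take $t>0$ such that $e^{ts}$ is robust on $V$, and define

$$\psi(s)=\max(s,0)^\alpha+\eta e^{ts}\qquad(s\in V).$$

By the second part of Theorem 2, $\psi$ is robust for every $\eta>0$. It violates (7) when $\eta$ is small, because $G(\alpha)<0$. Fix such an $\eta$.

Now take the elements $k>s_3$ of $S$ in increasing order. Set $\psi(-k)=\eta e^{-tk}$. Choose $\psi(k)$ larger than all previous values and large enough for Proposition 1. The resulting function is strictly increasing and is robust on each set $S\cap[-k,k]$.

A $3$-positive kernel with heights at most $k$ takes values in $[-k,k]$, which proves statement 1. Statement 2 follows because heights are bounded on every finite sample. Statement 3 follows from the violation of (7). □

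For $S=\mathbb Z$, statements 2 and 3 give the negative answer to the question in [12]. In particular, the partially specified matrices in the theorem of Damase and Pascoe cannot be dispensed with.

On $\mathbb Z$, even mixtures of real powers do not account for all functions that preserve PDS kernels. Let $\delta<1$ be the constant of Theorem 2 for $V=\{-3,\dots,3\}$. Let $\psi$ vanish on the negative integers, and put

$$\psi(0)=\varepsilon^2,\qquad\psi(1)=\varepsilon,\qquad\psi(2)=1,\qquad\psi(3)=4/\delta^2.$$

Since $2^2>1\cdot3$, this function is $(\delta/2)$-steep on $V$ for all small $\varepsilon>0$. Proposition 1 extends it to a function that preserves all integer-valued PDS kernels. By Hölder's inequality, every non-negative mixture $F$ of the powers $s^\beta$, $\beta\ge0$, satisfies $F(2)^3\le F(1)F(3)^2$. For small $\varepsilon$, the function $\psi$ violates this inequality by an arbitrarily large factor.

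## 5 Relationship with Some Families of Kernels

This section applies the results to kernels built from distances and from transducers.

### 5.1 Gaussian Kernels

A kernel $d$ is negative definite exactly when $\exp(-td)$ is PDS for all $t>0$ [2]. This criterion does not describe what happens when only some values of $t$ are valid.

**Proposition 2.** *For every finite $W\subset\mathbb R$ and every $t_1>0$, there are $r$ and $t_0$ with the following property. If $d$ is a $W$-valued kernel and $\exp(-t_1d)$ is $r$-positive, then $\exp(-td)$ is PDS for every $t\ge t_0$. The hypothesis holds if $\exp(-t_1d)$ is PDS, or if $d$ is negative definite on every set of at most $r$ points.*

*Proof.* Apply the second part of Theorem 2 to $V=\{e^{-t_1w}:w\in W\}$, and take $t_0=\alpha_0t_1$. The last case follows from the criterion just recalled. □

For a bounded integer distance, the set of valid $t>0$ is therefore empty or contains a half-line. Boundedness is necessary, as the following classical computation for the rank metric shows (compare [7]).

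**Example 3.** Let $d(A,B)=\operatorname{rank}(A-B)$ on the finitely supported infinite matrices over $\mathbb F_2$. For an integer $i\ge0$, the number $2^{-i\,d(A,B)}$ is the probability that $AC=BC$ for a uniformly random matrix $C$ with $i$ columns. So $2^{-id}$ is PDS.

On $n\times n$ matrices, the kernel $z^d$ has the eigenvalue $P_n(z)=\sum_A(-1)^{\operatorname{tr}A}z^{\operatorname{rank}A}$. For $i<n$, the trace is a non-zero linear form on each space $\{A:AC=0\}$, so $P_n(2^{-i})=0$. Since $P_n$ has degree at most $n$ and constant term $1$, it equals $\prod_{0\le i<n}(1-2^iz)$. Thus $P_{i+2}(2^{-t})<0$ for $i<t<i+1$. For $t>0$, the kernel $2^{-td}$ is PDS only when $t$ is an integer.

### 5.2 Rational Kernels

The mismatch kernels of [14] are integer-valued PDS rational kernels [5]. Theorem 3 gives a closure operation for these and all other integer-valued PDS rational kernels that is not composition with a power series with non-negative coefficients.

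Theorem 2 also lets an algorithm find $\psi$. Suppose that $[\![T]\!]$ takes values in a finite set $\mathcal A$. Suppose also that each relation $\{(x,y):[\![T]\!](x,y)=a\}$ is given by a *synchronous* automaton, one that reads $x$ and $y$ in lockstep with the shorter string padded. The first-order theory of finitely many such relations is decidable, uniformly in the automata [13].

**Proposition 3.** *There is an algorithm that, given these automata, halts if and only if some injective $\psi:\mathcal A\to\mathbb R$ makes $\psi\circ[\![T]\!]$ PDS. When it halts, it outputs such a function with rational values.*

*Proof.* For $V\subset\mathbb Q$, the constants $r$ and $\delta$ of Theorem 2 are computable. Indeed, the proofs use only interpolation, Ramsey bounds, and the inspection of finitely many matrices over $V$.

Enumerate the injective functions $\chi:\mathcal A\to\mathbb Q$, and put $V=\chi(\mathcal A)$. Symmetry and $r$-positivity of $\chi\circ[\![T]\!]$ amount to excluding finitely many patterns on $r$ strings. This is a first-order condition, so it can be decided. If it holds, choose an integer $q\ge1$ with $qV\subset\mathbb Z$ and an integer $b\ge2$ for which $s\mapsto b^{qs}$ is $\delta$-steep. Output $b^{q\chi}$. By Theorem 2, this output is correct.

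Conversely, suppose that an injective real function $\psi$ works. Since $e^{ts}$ is robust on $\psi(\mathcal A)$ for large $t$, all functions close to $e^{t\psi}$ work too. One of them is injective and rational-valued, and it passes the test. □

## 6 Conclusion

For kernels with values in a fixed finite set, positivity on samples of bounded size yields a PDS kernel after a fixed increasing change of $\psi$. The transducer, and hence the computation of its output, is unchanged. The same structure shows that Schoenberg's characterization by power series fails on the integers, and on every closed discrete set with at least three positive elements.

Our constants are computable but far too large for practical use. For integer kernels of height at most $k$, Example 2 shows only that the sample size must exceed $k^2+1$. The true order of the constants, and a full description of the functions that preserve integer-valued PDS kernels, remain open.
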